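\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm, amsmath, amssymb, algorithm, algpseudocode}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{Canonical Partitions and Tight Cut Decompositions\\
in Near-Linear Time from One Perfect Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an elementary graph with $n$ vertices and $m$ edges and one of its perfect matchings, we compute its Kotzig--Lov\'asz canonical partition deterministically in $O(m\log^2 n)$ time. With a perfect matching given, the same time suffices to recognize elementary, matching covered and bicritical graphs, and to list the bricks and braces of a matching covered graph.
\end{abstract}

\section{Introduction}
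Questions about efficiency in the roommates problem of Gale and Shapley (1962) are questions about perfect matchings. The reassignments that harm nobody are described by the perfect matchings of a graph, one of which is the current assignment. Under strict preferences, efficiency means that this graph has no alternating cycle. Abraham and Manlove (2004), Morrill (2010) and Kuwahara (2025) give tests for this condition, the last two by repeated decomposition into blocks. With ties, even an efficient matching may have many alternating cycles, and their structure matters. In this paper, we compute that structure. It tells us, for all pairs of agents at once, whether the two can move in together without harming anyone else.

The structure is classical. A graph is elementary if the edges of its perfect matchings form a connected spanning subgraph. Its vertices then have a canonical partition, due to Kotzig and Lov\'asz, such that $G-u-v$ has a perfect matching exactly when $u$ and $v$ lie in different classes. This partition is the first step of the decomposition into bricks and braces (Edmonds, Lov\'asz and Pulleyblank, 1982; Lov\'asz, 1987), which does for alternating cycles what blocks do for ordinary cycles.

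One class can be found in linear time, but there may be $n$ classes. The best published general bounds that we know for the partition are $O(nm)$ deterministically (de Carvalho and Cheriyan, 2005; see also Kita, 2017) and matrix multiplication time, up to logarithmic factors, with randomization (Cheriyan, 1997). We know no better published bounds for testing whether a graph is matching covered or bicritical. Kuwahara (2026) solves a related problem in $O((n+m)\sqrt n)$ time: given one perfect matching, find another that uses a marked edge.

Given one perfect matching, we do the following in deterministic $O(m\log^2 n)$ time.
\begin{itemize}
\item We compute the canonical partition of an elementary graph (Theorem \ref{thm:partition}).
\item We list the bricks and braces of a matching covered graph, and so obtain the dimension of its perfect matching polytope (Theorem \ref{thm:tight}).
\item We test whether a graph is elementary, matching covered, or bicritical (Theorem \ref{thm:tight}).
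\end{itemize}
We do not compute the elementary components of a graph that is not elementary. If no perfect matching is supplied, one can be found deterministically in $O(m\sqrt n)$ time (Micali and Vazirani, 1980), or in randomized $m^{1+o(1)}$ time by the preprint of OpenAI (2026).

Unlike the $O(nm)$ methods, ours extracts many classes from one search. We construct a tree in which all classes separated by a given vertex can be found with two searches, and then recurse on the tree. The search is that of Edmonds (1965) in a depth-first order; another depth-first version appears in Gabow, Kaplan and Tarjan (2001). The tree comes from the ear decompositions of Lov\'asz and Plummer (1986). Our use of dominators follows Italiano, Laura and Santaroni (2012), and our treatment of braces adapts the auxiliary graphs of Georgiadis et al.\ (2018).

\section{Preliminaries}
Let $G=(V,E)$ be a connected simple graph with $n\ge4$ vertices, $m$ edges and a given perfect matching $M$. The edges of $M$ are called \emph{rooms}, and $v'$ denotes the mate of $v$. Running times are for a word RAM.

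An edge is \emph{allowed} if it lies in some perfect matching. The graph is \emph{elementary} if the allowed edges form a connected spanning subgraph, and \emph{matching covered} if every edge is allowed. Write $u\sim v$ if $u=v$ or $G-u-v$ has no perfect matching. The graph is \emph{bicritical} if $u\sim v$ holds only for $u=v$. A graph $X$ is \emph{factor-critical} if $X-v$ has a perfect matching for every vertex $v$. The Kotzig--Lov\'asz theorem states that $\sim$ is an equivalence relation when $G$ is elementary (Lov\'asz and Plummer, 1986, Chapter 5). Its classes form the \emph{canonical partition}.

A \emph{route} is a sequence $x_0,\dots,x_k$ of vertices in distinct rooms such that $x_{i-1}$ is adjacent to $x_i'$ for $1\le i\le k$. Thus it lists every other vertex of an alternating path. Its \emph{reverse} $x_k',\dots,x_0'$ is also a route. For $u\ne v$,
\begin{equation}\label{eq:route}
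G-u-v\text{ has a perfect matching}\iff\text{there is a route from $u'$ to $v$.}
\end{equation}
Indeed, switching $M$ along the route uncovers exactly $u$ and $v$. Conversely, the symmetric difference of the two matchings contains such a route.

A \emph{barrier} is a nonempty set $S$ such that $G-S$ has $|S|$ odd components. Since $G$ has a perfect matching, there cannot be more. Any two members of a barrier satisfy $u\sim v$. We name the odd components $X_s$, $s\in S$, so that $s'\in X_s$. We call $s'$ the \emph{base} of $X_s$; the rest of $X_s$ is a union of rooms. If $X_s$ is factor-critical, then \eqref{eq:route}, applied to $X_s\cup\{s\}$, gives a route inside $X_s$ from the base to any vertex.

Let $D_S$ be the digraph on $S$ with an arc $s\to a$ whenever $X_s$ has a neighbor $a\ne s$. The barrier is \emph{strong} if every $X_s$ is factor-critical and $D_S$ is strongly connected. For distinct $a,z\in S$, let $\Delta(a,z)$ be the set of vertices reachable from $a$ in $D_S-z$.

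In a digraph where a root reaches every vertex, $w$ \emph{dominates} $v$ if every path from the root to $v$ contains $w$. Domination is the ancestor relation of a tree, which can be computed in linear time (Alstrup et al., 1999).

\section{Algorithm}
We begin by describing how a route passes through a barrier.

\begin{lem}\label{lem:routes}
Let $S$ be a barrier and $x_0,\dots,x_k$ a route.
\begin{enumerate}
\item[(a)] If $x_i$ lies in a component $C$ of $G-S$ and $x_{i+1}\notin C$, then either $x_{i+1}$ is a base, or $C=X_s$ and $x_{i+1}=s$.
\item[(b)] If $x_i$ is a base, then every $x_j$ with $j\ge i$ lies in some $X_s$ whose base occurs among $x_i,\dots,x_j$. In particular, a route ending in $S$ contains no base.
\item[(c)] Suppose that the route contains no base. If $a\in S$ is on it and $z$ is the next member of $S$ on it, then all vertices between them lie in $X_z-z'$, and $z\to a$ is an arc of $D_S$. If $s$ is the first member of $S$ on it, then all earlier vertices lie in $X_s-s'$.
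\end{enumerate}
\end{lem}
\begin{proof}
In (a), the vertex $x_{i+1}'$ is adjacent to $x_i$, so it lies in $S$ or in $C$. These are the two alternatives. Part (b) follows by induction from (a), because $s$ cannot occur after $s'$. On a route without a base, (a) shows that the only way to leave a component is from $X_s$ to $s$. This gives the claims about vertices in (c). The vertex after $a$ is $z$ or lies in $X_z-z'$. Its mate therefore lies in $X_z$, and this mate is adjacent to $a$.
\end{proof}

Algorithm \ref{alg:search} is a search that first follows a prescribed route. It labels vertices \emph{outer} or \emph{inner} and partitions the outer vertices into \emph{blossoms}, each with a base. Initially nothing is labeled, and we call \textsc{Search} on the first vertex of the route. A call never changes a label or a blossom that existed before it started.

\begin{algorithm}[H]
\caption{\textsc{Search}$(t)$}\label{alg:search}
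\begin{algorithmic}[1]
\State Label $t$ outer and $t'$ inner. Make $\{t\}$ a blossom with base $t$.
\State If $t$ has a successor $x$ on the prescribed route, call \textsc{Search}$(x)$ from $t$.
\While{one of the following steps applies to a vertex $v$ in the blossom of $t$}
\State \emph{Grow.} If $v$ has an unlabeled neighbor $w$, call \textsc{Search}$(w')$ from $v$.
\State \emph{Merge.} Suppose that $v$ has an outer neighbor, first labeled after $t$, in another blossom $C_1$. Let $C_{i+1}$ be the blossom containing the vertex from which the base of $C_i$ was called, until $C_{k+1}$ is the blossom of $t$. Add $C_1,\dots,C_k$ and the mates of their bases to the blossom of $t$. Relabel these mates outer.
\EndWhile
\State Record the blossom of $t$ as $B_{t'}$.
\State Declare $t'$ \emph{clean} if no outer vertex outside $B_{t'}$ has a neighbor in $B_{t'}$.
\end{algorithmic}
\end{algorithm}

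\begin{lem}\label{lem:search}
The whole search takes $O(m\log n)$ time. Let $H$ be the subgraph induced by the vertices that are unlabeled when \textsc{Search}$(t)$ starts. When this call ends, the inner vertices of $H$ form a barrier of $H$. Its odd components are the blossoms in $H$, and they are factor-critical. A vertex of $H$ is then outer if and only if $H$ contains a route from $t$ to it.
\end{lem}
\begin{proof}
We show by induction that, at the end of the call, no blossom in $H$ has an unlabeled neighbor or is adjacent to another blossom in $H$. For the blossom of $t$, this is the stopping rule. Every other blossom has been unchanged since the end of a direct subcall. Two blossoms from the same subcall are nonadjacent by induction. Two from different subcalls are nonadjacent because the earlier one had no unlabeled neighbor.

The inner vertices are exactly the mates of the bases, so they form a barrier. Each merge joins an odd cycle of factor-critical graphs, so blossoms are factor-critical. Following the edges along which the bases were called gives a route from $t$ to any outer vertex of $H$. By Lemma \ref{lem:routes}(b), no route from $t$ in $H$ reaches any other vertex.

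For the implementation, each vertex scans its edges once after becoming outer. An edge to an inner vertex is skipped, since it will be scanned again if that vertex becomes outer. If an edge leads to an outer vertex labeled before the current call, that vertex lies in the blossom of an unfinished call, by the first paragraph. We defer the edge to that call. Each edge thus causes $O(1)$ union-find operations, and a merge takes a number of operations proportional to the number of sets united. For each blossom we also keep the earliest labeling time of the far end of a deferred edge. The vertex $t'$ is clean unless this time precedes that of $t$.
\end{proof}

It follows that \emph{every class $S$ of an elementary graph is a strong barrier}. To see this, search from $u'$ for any $u\in S$. By \eqref{eq:route}, the non-outer vertices are exactly $S$. They contain no room, so they are all inner. The calls show that $u$ reaches every vertex of $D_S$.

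\begin{lem}\label{lem:tree}
After a search from $r$, we can construct in $O(n)$ time a tree $T$ on the outer vertices, rooted at $r$, in which every downward path is a route.
\end{lem}
\begin{proof}
For a blossom $B$ and $u\in B$, we construct an even alternating path from the base to $u$, followed by a list of \emph{ears} that partition the rest of $B$. An ear is an alternating path that starts and ends with a room. Each of its two ends is attached by an edge to a vertex listed earlier.

This is trivial if $B=\{u\}$. Otherwise $B$ was formed from an odd cycle $C_0,\dots,C_{2k}$ of smaller blossoms, where inner vertices count as singletons. The base lies in $C_0$, and a room joins the bases of $C_{2j-1}$ and $C_{2j}$. Reversing the cycle if necessary, let $u\in C_i$ with $i$ even. Recurse on $(C_i,u)$. For $j\ne i$, recurse on $C_j$ and the end in $C_j$ of its nonmatching cycle edge, using the edge toward $C_1$ when $j=0$. The paths in $C_0,\dots,C_i$ join to form the required path. The paths in $C_{i+1},\dots,C_{2k}$, if any, form an ear attached to $C_i$ and $C_0$. List the ears of $C_0,\dots,C_i$, then this ear, then the remaining ears. If we number the vertices so that all blossoms are intervals, this step takes $O(k)$ time.

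Apply the construction to each final blossom, with $u$ its base. Consider an ear $y_1',y_1,\dots,y_l',y_l$, with $y_1'$ attached to $p$ and $y_l$ attached to $q$. Make $p,y_1,\dots,y_l$ and $q,y_l',\dots,y_1'$ downward paths of $T$. Make each base other than $r$ a child of the vertex from which it was called. Going up $T$, we move along an ear in one direction and then pass to an earlier ear, the base, or an earlier blossom. Hence no room repeats.
\end{proof}

We next extract pairs with $u\sim v$ from a search. Given a route $P$ ending at $c$ and a vertex set $K\ni c$, a \emph{probe} of $P$ consists of the following steps.
\begin{enumerate}
\item Run the search with the reverse of $P$ prescribed. Report $(c,v)$ for every non-outer $v\in K-c$.
\item Form a digraph $\Gamma$ on the vertices. It has an arc $a\to w$ whenever $a$ is clean and $w\notin B_a$ has a neighbor in $B_a$.
\item Choose one vertex in each sink strong component of $\Gamma$, and give it an arc to a new vertex $\bot$. Say that $z$ \emph{traps} $v$ if $z\ne v$ and every path from $v$ to $\bot$ contains $z$. For each $v\in K$, report $(v,z)$ for the nearest $z\in K$ that traps $v$, if there is one.
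\end{enumerate}
Two vertices are \emph{linked} if a chain of reported pairs joins them. Trapping is domination in the reversed digraph, so each $v\in K$ becomes linked to every vertex of $K$ that traps it.

\begin{lem}\label{lem:sound}
A probe takes $O(m\log n)$ time, and every reported pair $(v,z)$ satisfies $v\sim z$.
\end{lem}
\begin{proof}
The pairs of step 1 are correct by \eqref{eq:route} and Lemma \ref{lem:search}.

Any two sets $B_a$ are nested or disjoint. If $a,b$ are clean and $B_a,B_b$ are disjoint, then these sets are nonadjacent, because one of them was already outer when the other was recorded. We claim that no path in $\Gamma$ leads from a clean vertex $a$ into $B_a$. Otherwise, let $b\to w$ be its first arc into $B_a$. Since $w\notin B_b$, we have $B_a\not\subseteq B_b$, and so $b\ne a$. If $B_b\subseteq B_a$, then $b'\in B_a$ and $b\notin B_a$, which forces $b=a$. Thus the two sets are disjoint and adjacent, a contradiction.

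Suppose that $z$ traps $v$, and let $A$ be the set reachable from $v$ in $\Gamma-z$. Every vertex reaches $\bot$, so every $a\in A$ reaches $z$. Hence $a$ is clean and $z\notin B_a$. Assume that there is a route from $v'$ to $z$. Consider its last vertex of the form $a'$ with $a\in A$. After this vertex the route must leave $B_a$, say for $x$. We have $x\ne a$, since the room of $a$ has been used. Therefore $x'$ is a neighbor of $B_a$ outside it, and $x'\in A\cup\{z\}$. But $x'\in A$ contradicts the choice of $a$, and $x'=z$ makes the route use the room of $z$ twice. So $v\sim z$.

The digraph $\Gamma$ may be dense, so we represent it implicitly. For each edge $vw$, in each direction, the sets $B_a$ containing $v$ but not $w$ form an upward path in the inclusion forest of these sets. Create an auxiliary node for every upward path of $2^j$ sets, with arcs into it from its two halves when $j\ge1$. Give each clean $a$ an arc to the node for $B_a$ alone. Split the path for $(v,w)$ into $O(\log n)$ such paths, and give their nodes arcs to $w$. With ancestor pointers at powers of two, this takes $O(m\log n)$ time. The arcs of $\Gamma$ correspond exactly to paths with only auxiliary nodes in their interior. Delete the auxiliary nodes that reach no original vertex. The strong components and dominators of the resulting digraph give step 3 in time linear in its size.
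\end{proof}

\begin{lem}\label{lem:complete}
Let $S\subseteq K$ be a strong barrier, and let $a,z\in S$ be distinct. Suppose that $a$ lies on $P$ and all later vertices of $P$ lie in $X_z-z'$. Then the probe of $P$ links all of $\Delta(a,z)$ to $z$.
\end{lem}
\begin{proof}
When \textsc{Search}$(a')$ starts, all labeled vertices lie in $X_z-z'$. Every vertex that becomes outer during this call ends a route from the base $a'$. By Lemma \ref{lem:routes}(b), no member of $S$ becomes outer during the call. Therefore, for $b\ne z$, the call can first enter $X_b$ only by starting \textsc{Search}$(b')$.

When that happens, all of $X_b$ is unlabeled. Since $X_b$ is factor-critical, Lemma \ref{lem:search} shows that it lies in one blossom when \textsc{Search}$(b')$ ends. This blossom is connected and avoids $S$. Hence $B_b=X_b$, and $b$ is clean. Each neighbor $e\in S$ of $X_b$ is labeled by then, necessarily as inner, so \textsc{Search}$(e')$ has been called too. By induction, every $b\in\Delta(a,z)$ is clean with $B_b=X_b$. Apart from a loop, it has the same outgoing arcs in $\Gamma$ as in $D_S$.

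Thus every vertex of $\Delta(a,z)$ reaches $z$, and every arc of $\Gamma$ leaving this set ends at $z$. If step 3 chooses no vertex of the set, then $z$ traps all of it. If it chooses $q\in\Delta(a,z)$, then the sink component of $q$ contains $z$. In that case $q$ is the only such vertex, and it traps every other vertex of $\Delta(a,z)\cup\{z\}$.
\end{proof}

To recurse, we need smaller graphs that retain the barriers within a given set. An \emph{absorber} for terminals $v_1,\dots,v_k$, not necessarily distinct, consists of $2k$ new rooms in a row. Consecutive rooms are joined by all four possible edges, and $v_i$ is joined to all vertices of rooms $2i-1$ and $2i$. It has the following property.
\begin{quote}
Let $J$ be a set of terminals and $W$ a set of at most one absorber vertex, with $|J|+|W|$ even. Then some matching covers exactly $J$ and the absorber minus $W$.
\end{quote}
Indeed, match each terminal in $J$ into one of its rooms that avoids $W$. An even number of rooms have now lost one vertex, and none has lost two. Pair these rooms consecutively, and match along the row between the two rooms of each pair.

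For $Y\subseteq V$, let $K_Y=Y\cup\{y':y\in Y\}$. The \emph{reduced graph} $G_Y$ is obtained by replacing each component of $G-K_Y$ with an absorber. Its terminals are the ends in $K_Y$ of the edges leaving that component. The size of $G_Y$ is linear in the sum of the degrees of $K_Y$ in $G$.

\begin{lem}\label{lem:reduce}
Every route of $G$ within $Y$ is a route of $G_Y$. If $u,v\in K_Y$ satisfy $u\sim v$ in $G_Y$, then they do so in $G$. A strong barrier $S\subseteq Y$ of $G$ is a strong barrier of $G_Y$, with the same digraph $D_S$ and the same sets $X_s\cap K_Y$.
\end{lem}
\begin{proof}
The first claim holds because all edges within $K_Y$ are kept. Each replaced component is a union of rooms. A perfect matching of $G-u-v$ therefore uses an even number of the edges leaving it, and the absorber can cover their ends in $K_Y$. This proves the second claim.

Each replaced component lies within one component of $G-S$. The replacement preserves the components of $G-S$, their parities and their neighbors in $S$. It remains to show that the image of $X_s$ has a perfect matching after any vertex $v$ is deleted. If $v\in K_Y$, convert a perfect matching of $X_s-v$ as above. If $v$ lies in the absorber of a component $Z$, take any $w\in Z$ and convert a perfect matching of $X_s-w$. It uses an odd number of edges leaving $Z$, so the absorber property applies with $W=\{v\}$.
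\end{proof}

The \emph{pieces} of $T$ are defined recursively. The whole tree is a piece. In each piece $Y$ we fix a \emph{centroid} $c$, a vertex whose removal leaves components of at most $|Y|/2$ vertices. These components are the pieces of the next level. We can now state the main procedure (Algorithm \ref{alg:main}).

\begin{algorithm}[H]
\caption{Centroid Probing Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\Require A connected graph $G$ and a perfect matching $M$
\Ensure The canonical partition, if $G$ is elementary
\State Search from any vertex $r$. Report $(r',v)$ for every non-outer $v\ne r'$.
\State Construct the tree $T$ of Lemma \ref{lem:tree}.
\For{each piece $Y$, level by level, with top vertex $y$ and centroid $c$}
\State Let $P$ be the tree path from $y$ to $c$. Probe $P$ in $G_Y$ with $K=K_Y$.
\If{a vertex of $P$ is linked to a proper descendant of $c$ in $Y$}
\State Let $x$ be the highest such vertex of $P$.
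\State Let $d$ be a highest proper descendant of $c$ in $Y$ that is linked to $x$.
\State Probe the tree path from $y$ to $d$ in $G_Y$ with $K=K_Y$.
\EndIf
\EndFor
\State \Return the maximal sets of linked vertices
\end{algorithmic}
\end{algorithm}

Here linking refers to all pairs reported so far. By Lemmas \ref{lem:sound} and \ref{lem:reduce}, every reported pair satisfies $u\sim v$ in $G$.

Let $S\subseteq V(T)$ be a barrier. By Lemma \ref{lem:routes}(b,c), all tree paths from $r$ to $S$ have the same first member $s_0\in S$: either $r=s_0$ or $r\in X_{s_0}$. We call $s_0$ the \emph{entry} of $S$.

\begin{prop}\label{prop:first}
Let $S\subseteq V(T)$ be a strong barrier with $|S|\ge2$ and entry $s_0$. Let $Y$ be the smallest piece containing $S$, with centroid $c$. If $c\in S$, the first probe of $Y$ links all of $S$. Otherwise, $c$ is a proper descendant of $s_0$ and has a descendant in $S$. All downward paths from $c$ to $S$ then have the same first member $z\in S$. The first probe links $z$ to all of $S\cap P$ and all of $\Delta(s_0,z)$.
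\end{prop}
\begin{proof}
If $c\in S$, step 1 of the probe suffices. Suppose that $c\notin S$. The tree paths from $s_0$ to the members of $S$ form a subtree of $Y$. It contains $c$, since otherwise a smaller piece would contain $S$. On such a path through $c$, let $a$ be the last member of $S$ before $c$, and $z$ the first after $c$. By Lemma \ref{lem:routes}(c), the vertices between them lie in $X_z-z'$. In particular, $c$ determines $z$.

Lemmas \ref{lem:complete} and \ref{lem:reduce} show that the probe links $\Delta(a,z)$ to $z$. By Lemma \ref{lem:routes}(c), the members of $S$ on $P$, read upward, form a path from $a$ to $s_0$ in $D_S-z$. Hence $\Delta(a,z)$ contains both $S\cap P$ and $\Delta(s_0,z)$.
\end{proof}

The first probe may miss members that $s_0$ reaches only through $z$. The next lemma explains why one more probe finds them for all classes simultaneously.

\begin{lem}\label{lem:nest}
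Let $G$ be elementary. Let $S,S^*\subseteq V(T)$ be distinct classes, and let $s_0$ be the entry of $S$. Suppose that $u,e$ are consecutive members of $S^*$ on a downward path, with $s_0$ between them. Then $e\in X_{s_0}$, and the tree path $R$ from $s_0$ to $e$ contains no base of $S$.
\end{lem}
\begin{proof}
Write $X^*_v$ for the components of $G-S^*$, and put $W=X^*_e\cup\{e\}$. By Lemma \ref{lem:routes}(c) for $S^*$, all rooms of $R$ lie in $W$. By the same lemma for $S$, both $u$ and $u'$ lie in $X_{s_0}$.

Take a path from $u$ to $e$ in $D_{S^*}$. Passing through its factor-critical components from their bases, we obtain a route $Q$ from $u'$ to a neighbor $w$ of $e$, using no room in $W$. In particular, $Q$ avoids the room of $s_0$. By Lemma \ref{lem:routes}(a,b), we have $w\in X_b$ for some $b\in S$, where either $b=s_0$ or $b'$ lies on $Q$. Since $e\notin S$ is adjacent to $w$, also $e\in X_b$.

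The vertex $b'$ is not on $R$: either it is the mate of $s_0$, or its room lies outside $W$. By Lemma \ref{lem:routes}(b), $R$ contains no base of $S$.

Suppose that $b\ne s_0$. Then $R$ never enters $X_{s_0}$, since by Lemma \ref{lem:routes}(a) it could not leave again. Switching $M$ along $R$ gives a perfect matching of $G-X_{s_0}-e$. Adding a perfect matching of $X_{s_0}-u$ gives one of $G-u-e$. This contradicts $u\sim e$, so $b=s_0$.
\end{proof}

\begin{thm}\label{thm:partition}
Given a connected graph $G$ and a perfect matching, Algorithm \ref{alg:main} runs in $O(m\log^2n)$ time. If $G$ is elementary, it returns the canonical partition.
\end{thm}
\begin{proof}
Suppose that $G$ is elementary. Linked vertices lie in one class, so we must show that every class becomes linked. The first search handles the class of $r'$, and every other class lies in $V(T)$. We prove by induction on the level that a class $S$ with $|S|\ge2$ is linked once the smallest piece $Y$ containing it has been processed.

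By Proposition \ref{prop:first}, we may assume that $c\notin S$. Use $s_0$ and $z$ as in that proposition. The first probe links them, so the second probe takes place, with $x$ at or above $s_0$. If $x\in S$, then $d\in S$, and step 1 of the second probe links all of $S$.

Otherwise, $x$ and $d$ lie in another class $S^*$. Let $e$ be the first member of $S^*$ after $s_0$ on the tree path to $d$. By Lemma \ref{lem:nest}, $e\in X_{s_0}$. Lemma \ref{lem:routes}(c), applied to the path from $s_0$ to $z$, shows that the path from $s_0$ to $c$ avoids $X_{s_0}$. Hence $e$ is a proper descendant of $c$, and $c\notin S^*$.

We claim that $e$ was already linked to $x$ when $d$ was chosen. If $S^*\not\subseteq Y$, this follows from the induction hypothesis. If $S^*\subseteq Y$, then $Y$ is the smallest piece containing $S^*$, since $c$ separates $x$ from $d$. The claim then follows from Proposition \ref{prop:first} for $S^*$. By the choice of $d$, we conclude that $d=e$.

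Thus the path from $s_0$ to $d$ contains no base of $S$ and ends in $X_{s_0}$. It passes through $c\in X_z$, so it contains $z$ by Lemma \ref{lem:routes}(a). Let $a$ be its last member of $S$. Then $a\ne s_0$, and all later vertices lie in $X_{s_0}-s_0'$. By Lemma \ref{lem:complete}, the second probe links $\Delta(a,s_0)$ to $s_0$. By Lemma \ref{lem:routes}(c), this set contains $z$, and hence contains $\Delta(z,s_0)$. Finally,
\[
S=\Delta(s_0,z)\cup\Delta(z,s_0).
\]
To see this, take a path in $D_S$ from $s_0$ to any member of $S$, and consider its last vertex in $\{s_0,z\}$. So the two probes link all of $S$.

For the running time, there are $O(\log n)$ levels. On one level each vertex belongs to at most two sets $K_Y$, so the reduced graphs have total size $O(m)$. To construct them, halve the list of pieces on that level recursively. For each sublist, keep $G$ with every component outside the union of its sets $K_Y$ contracted, and delete loops. This graph is obtained from that of the parent list in linear time, and its size is linear in the total degree of the union. The construction thus takes $O(m\log n)$ time per level. The probes and the choices of $x$ and $d$, using union-find, take the same time.
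\end{proof}

\section{Decomposition}
Let $G$ be matching covered. The cut between $X$ and $V\setminus X$ is \emph{tight} if every perfect matching has exactly one edge in it. It is \emph{nontrivial} if both sides have at least three vertices. Contracting either side to a vertex gives a matching covered graph, in which $M$ induces a perfect matching. A \emph{tight cut decomposition} repeatedly replaces a graph by its two contractions along a nontrivial tight cut, until no such cut remains. The final graphs are \emph{braces} if bipartite and \emph{bricks} otherwise.

Up to parallel edges, the list of bricks and braces does not depend on the cuts chosen (Lov\'asz, 1987). We use two results of Edmonds, Lov\'asz and Pulleyblank (1982). The bricks are exactly the 3-connected bicritical graphs. If $G$ has $b$ bricks, its perfect matching polytope has dimension $m-n+1-b$.

The following splitting procedure is classical (Lov\'asz and Plummer, 1986, Chapter 5). We need it to run without recomputing the partition.

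\begin{lem}\label{lem:split}
Given a matching covered graph, a perfect matching and the canonical partition, we can split the graph along tight cuts into bipartite and bicritical graphs of total size $O(m)$ in $O(m\log n)$ time.
\end{lem}
\begin{proof}
Take a class $S$ with $|S|\ge2$. It contains no edge, and the cut around each component $X$ of $G-S$ is tight. Splitting along these cuts gives one bipartite graph, in which every component is contracted. It also gives, for each $X$, the graph $G^X$ in which $V\setminus X$ is contracted to a vertex $\bar x$.

The classes of $G^X$ are $\{\bar x\}$ and the nonempty intersections of the old classes with $X$. Indeed, $\{\bar x\}$ is a class because $X$ is factor-critical. Any other class of $G^X$ is a barrier of $G$, since expanding $\bar x$ to an odd set does not reduce the number of odd components. Conversely, for $u,v\in X$, a perfect matching of $G^X-u-v$ extends to one of $G-u-v$, because its one cut edge is allowed in $G$. We repeat in each $G^X$ until all classes are singletons. The resulting graphs are bicritical, except for two-vertex graphs, which we discard.

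To perform a split, start a traversal of $G-S$ from each mate of $S$. Advance the unfinished traversals in turn, one adjacency entry at a time, until only one is unfinished. Move the finished components to new graphs, splitting the class lists accordingly. Reuse the old lists for the last component. The cost is linear in the total degree of $S$ and of the finished components.

We keep parallel edges, so each edge passes to exactly one $G^X$. The degree sum of a finished component exceeds that of the last component by at most one. Its graph therefore receives at most three quarters of the edges, and each edge is charged in this way $O(\log n)$ times. Each original vertex belongs to a chosen $S$ at most once, and contracted vertices never do. This bounds both the remaining work and the total size of the bipartite graphs by $O(m)$.
\end{proof}

\begin{lem}\label{lem:bricks}
The tight cut decomposition of a bicritical graph can be computed in linear time.
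\end{lem}
\begin{proof}
Suppose that $\{u,v\}$ separates the other vertices into nonempty sets $L$ and $U$. Both are even, so a perfect matching matches both or neither of $u,v$ into $L$. Hence the cut around $L\cup\{u\}$ is tight. A bicritical graph has no cut-vertex, so up to parallel edges the contractions are $G[L\cup\{u,v\}]+uv$ and $G[U\cup\{u,v\}]+uv$.

Both are bicritical. For example, delete two vertices of the first and take a perfect matching of the rest of $G$. It matches both or neither of $u,v$ into $U$, and in the former case we use the edge $uv$ instead. Repeated splitting therefore yields exactly the 3-connected members of the decomposition into triconnected components. That decomposition takes linear time (Hopcroft and Tarjan, 1973; Gutwenger and Mutzel, 2001).
\end{proof}

\begin{lem}\label{lem:braces}
Given a perfect matching, the braces of a bipartite matching covered graph can be computed in $O(m\log n)$ time.
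\end{lem}
\begin{proof}
Color the two sides black and white. Form a digraph $D$ on the rooms, with an arc $e\to f$ when the black end of $e$ is adjacent to the white end of $f$. Directed cycles correspond to alternating cycles. Thus a connected bipartite graph is matching covered exactly when $D$ is strongly connected.

A tight cut contains one room $z$. One side consists of the black end of $z$ and a set $L$ of rooms; let $U$ be the remaining rooms. This side has one more black vertex than white. Since every edge is allowed, such a cut is tight exactly when no edge leaves this side from a white vertex, that is, when no arc goes from $U$ to $L$. The two contractions identify $L$, or $U$, with $z$. So the graph is a brace exactly when $D-z$ is strongly connected for every $z$.

Call a digraph with root $z$ \emph{out-flat} if, for all distinct $v,w\ne z$, some path from $z$ to $v$ avoids $w$. Define \emph{in-flat} by reversing the arcs. We split in three steps.

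First, compute the dominator tree of $D$ from any root, and let $D(z)$ be the subtree of $z$. No arc enters $D(z)-z$ from outside $D(z)$, so we may split along all these cuts, from the bottom up. Each nonleaf $z$ gives a digraph on $z$ and its children, rooted at $z$. In it, $D(w)$ is identified with $w$ for each child $w$, and everything outside $D(z)$ is identified with $z$. It is out-flat, because for distinct children $v,w$, some path from the root to $v$ avoids $w$, and hence all of $D(w)$.

These digraphs have total size $O(m)$ and can be built in $O(m\log n)$ time. Indeed, for an arc $u\to v$ with $v$ not the root, the parent $z$ of $v$ is an ancestor of $u$. The arc gives an arc into $v$ in the digraph of $z$, found by an ancestor query. All other arcs lead from a child $w$ to its parent $z$. Such an arc exists exactly when some arc with tail in $D(w)$ has a head no deeper than $z$. Subtree minima of depths decide this.

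Second, apply the same step to the reverse of each digraph, with the same root, and then restore the directions. The results are in-flat. They are also out-flat. For distinct siblings $v,w$ in the new tree, take a path from the old root to $v$ that avoids $w$. It avoids the subtree of $w$, which can be left only through $w$. Its image is the required walk.

Third, in each resulting digraph with root $z$, delete $z$ and list the strong components in topological order. Splitting between consecutive components gives, for each component $C$, the digraph with everything outside $C$ identified with $z$. This digraph is still out-flat and in-flat, so it stays strongly connected when any $w\ne z$ is deleted. Deleting $z$ leaves $C$. Hence it represents a brace.
\end{proof}

Combining these lemmas with Theorem \ref{thm:partition} gives our second main result.

\begin{thm}\label{thm:tight}
Given a connected graph $G$ and a perfect matching, we can decide in deterministic $O(m\log^2n)$ time whether $G$ is bicritical, whether it is matching covered, and whether it is elementary. If $G$ is matching covered, the same time suffices to list its bricks and braces, up to parallel edges, and to find the dimension of its perfect matching polytope.
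\end{thm}
\begin{proof}
The second statement follows from Theorem \ref{thm:partition} and Lemmas \ref{lem:split}--\ref{lem:braces}.

We claim that $G$ is bicritical if and only if it has no cut-vertex and Algorithm \ref{alg:main} reports no pair. Necessity is clear. Suppose that $G$ has no cut-vertex and that $u\sim v$ for some $u\ne v$. A search from $u'$ gives a barrier whose odd components are factor-critical and avoid $u$ and $v$. A sink strong component $S$ of its digraph is a strong barrier. If $S=\{s\}$, then $X_s=G-s$ because $s$ is not a cut-vertex. This is impossible, since $X_s$ avoids two vertices. Hence $|S|\ge2$. If the first search of Algorithm \ref{alg:main} reports nothing, then $V(T)=V-r'$ and $r'\notin S$. Proposition \ref{prop:first}, which does not assume that $G$ is elementary, now shows that a pair is reported.

To test whether $G$ is matching covered, run Algorithm \ref{alg:main} and reject if an output set contains an edge. Run the procedure of Lemma \ref{lem:split} with these sets in place of the classes. Reject if two traversals meet. Otherwise, treat everything outside $S$ and the finished components as the last component. The time analysis is unchanged. Accept if every bipartite graph produced has a strongly connected digraph and every other final graph is bicritical or has two vertices.

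A matching covered graph is accepted by Lemma \ref{lem:split}. Conversely, suppose that all edges are allowed in both contractions along a cut. Any edge lies in a perfect matching of one contraction. We can combine it with a perfect matching of the other that uses the same cut edge. Hence all edges were allowed before the split, and by induction an accepted graph is matching covered.

Finally, obtain $G^\circ$ from $G$ by deleting the edges within the output sets of Algorithm \ref{alg:main}. If $G$ is elementary, then $G^\circ$ consists of its allowed edges. So $G$ is elementary if and only if $G^\circ$ contains $M$, is connected, and is matching covered.
\end{proof}

We close by returning to the roommates problem. Let $N$ be a set of agents with weak preferences $\succeq_i$ over $N$. Let $\mu$ be a matching, where $\mu(i)=i$ means that $i$ is single. Agents may currently have unacceptable partners. Form $G_\mu$ by joining distinct agents $i,j$ whenever $j\succeq_i\mu(i)$ and $i\succeq_j\mu(j)$. Add an absorber whose terminals are the agents with $i\succeq_i\mu(i)$, and delete one absorber vertex if $|N|$ is odd. Call an edge \emph{strict} if the option it represents is strictly better than $\mu$ for an agent at one of its ends.

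\begin{cor}
In $O(|N|^2\log^2|N|)$ time we can decide whether $G_\mu$ is elementary and, if so, compute its classes. In that case, $\mu$ is Pareto efficient if and only if every strict edge has both ends in one class. Moreover, two agents can leave, with the others rematched so that none is worse off, if and only if the two lie in different classes.
\end{cor}
\begin{proof}
The graph has $O(|N|)$ vertices and $O(|N|^2)$ edges. By the absorber property, its perfect matchings describe exactly the matchings that harm nobody, and $\mu$ supplies one of them. Likewise, the perfect matchings of $G_\mu-i-j$ describe the matchings of $N\setminus\{i,j\}$ that harm nobody. A Pareto improvement exists exactly when some strict edge is allowed, and an edge is allowed exactly when its ends lie in different classes. Now apply Theorems \ref{thm:partition} and \ref{thm:tight}.
\end{proof}

\section*{References}
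\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=0pt}\small
\item Abraham, D. J., \& Manlove, D. F. (2004). \emph{Pareto optimality in the roommates problem}. Technical Report TR-2004-182, University of Glasgow.
\item Alstrup, S., Harel, D., Lauridsen, P. W., \& Thorup, M. (1999). Dominators in linear time. \emph{SIAM Journal on Computing}, 28, 2117--2132.
\item de Carvalho, M. H., \& Cheriyan, J. (2005). An $O(VE)$ algorithm for ear decompositions of matching-covered graphs. \emph{ACM Transactions on Algorithms}, 1, 324--337.
\item Cheriyan, J. (1997). Randomized $\tilde O(M(|V|))$ algorithms for problems in matching theory. \emph{SIAM Journal on Computing}, 26, 1635--1655.
\item Edmonds, J. (1965). Paths, trees, and flowers. \emph{Canadian Journal of Mathematics}, 17, 449--467.
\item Edmonds, J., Lov\'asz, L., \& Pulleyblank, W. R. (1982). Brick decompositions and the matching rank of graphs. \emph{Combinatorica}, 2, 247--274.
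\item Gabow, H. N., Kaplan, H., \& Tarjan, R. E. (2001). Unique maximum matching algorithms. \emph{Journal of Algorithms}, 40, 159--183.
\item Gale, D., \& Shapley, L. S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69, 9--15.
\item Georgiadis, L., Italiano, G. F., Laura, L., \& Parotsidis, N. (2018). 2-vertex connectivity in directed graphs. \emph{Information and Computation}, 261, 248--264.
\item Gutwenger, C., \& Mutzel, P. (2001). A linear time implementation of SPQR-trees. \emph{Graph Drawing 2000}, 77--90.
\item Hopcroft, J. E., \& Tarjan, R. E. (1973). Dividing a graph into triconnected components. \emph{SIAM Journal on Computing}, 2, 135--158.
\item Italiano, G. F., Laura, L., \& Santaroni, F. (2012). Finding strong bridges and strong articulation points in linear time. \emph{Theoretical Computer Science}, 447, 74--84.
\item Kita, N. (2017). New canonical decomposition in matching theory. arXiv:1708.01051.
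\item Kuwahara, K. (2025). Efficiency in the roommates problem. arXiv:2502.16960, version of February 2025.
\item Kuwahara, K. (2026). Finding a perfect matching with a marked edge. arXiv:2502.16960, version of December 2026.
\item Lov\'asz, L. (1987). Matching structure and the matching lattice. \emph{Journal of Combinatorial Theory, Series B}, 43, 187--222.
\item Lov\'asz, L., \& Plummer, M. D. (1986). \emph{Matching theory}. North-Holland.
\item Micali, S., \& Vazirani, V. V. (1980). An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. \emph{Proceedings of FOCS}, 17--27.
\item Morrill, T. (2010). The roommates problem revisited. \emph{Journal of Economic Theory}, 145, 1739--1756.
\item OpenAI (2026). Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math.
\end{list}

\end{document}
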